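\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\AR}{\widetilde{\mathrm{R}}}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{a lower bound for structured matrix multiplication via skew polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang, Ye and Gao accelerate the multiplication of $(p-1)\times(p-1)$ rational matrices, $p$ an odd prime, when the matrices correspond to sparse skew polynomials. We prove a limit on this approach that applies to other structures as well as to sparsity. Let both factors range over rationally parametrized families, linear or not, of dimension at least $N\ge p-1$, consisting of skew polynomials of degree less than $(p-1)/2$. Then every algebraic algorithm, deterministic or Monte Carlo, needs $\Omega(N^{\omega-1}p^{2-\omega}/\log^2p)$ multiplications and divisions, where $\omega$ is the exponent of matrix multiplication. The degree restriction cannot be relaxed in general. It is not needed for graded subspaces, which include the skew-sparse matrices with any prescribed support. The exponent of the bound is attained whenever $N=k(p-1)/2$ for a divisor $k\ge2$ of $p-1$.
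\end{abstract}

\maketitle

\section{introduction}
The cost of multiplying two $n\times n$ matrices is measured by the exponent $\omega$, the infimum of all $\tau$ for which $O(n^\tau)$ arithmetic operations suffice. Strassen \cite{Str69} showed that $\omega<3$. In 2026, OpenAI \cite{OAIa} proved that $\omega\le 9/4$, and a later preprint \cite{OAIb} states that equality holds. Our proofs use neither bound. We express our results in terms of $\omega$, and they are informative when $\omega>2$.

Matrices with structure can often be multiplied faster. Let $p$ be an odd prime, $n=p-1$, and $L$ the $p$-th cyclotomic field. Huang, Ye and Gao \cite{HYG} identify $\Q^{n\times n}$ with the quotient $L[x;\sigma]/(x^n-1)$ of a skew polynomial ring, and call a matrix \emph{skew-sparse} if its polynomial has few terms. Building on \cite{CL17,GHS}, they multiply matrices with supports $I$ and $K$ in $\widetilde O(T^{\omega-2}p^2)$ operations, where $T=|I+K|$. Sparsity is only one of the structures that this identification offers. One could also require sparse coefficients, take coefficients in a subfield, impose arbitrary linear conditions, or prescribe the shape of a factorization. This raises the question of how large a class of matrices with a fast product can be obtained in such a way.

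The known lower bounds concern particular classes. Chen and Ye \cite[Theorem~12]{CY24} proved that multiplying all skew polynomials of degree at most $d<n$ has bilinear complexity $\Omega(nd^{\omega-1})$, by finding matrix products inside a banded matrix. Over finite fields, Ye, Cao and Qiu \cite{YCQ} gave a matching algorithm. For arbitrary supports of size $k$, Sch\"onhage's theorem on partial matrix multiplication \cite{Sch81} applies after extension of scalars. It gives $(nk^2)^{\omega/3}$, which is smaller than $nk^{\omega-1}$ by the factor $(n/k)^{1-\omega/3}$. Both arguments need a zero pattern with independent entries. For general subspaces we know of no earlier bound that is superlinear in the dimension.

In this paper we show that, below degree $n$, no linear structure does substantially better than low degree. Let $L/F$ be any cyclic extension of degree $n$. Among all pairs of $F$-subspaces of dimensions $na$ and $nb$ consisting of skew polynomials of degree less than $n$, where $a,b$ are positive integers, the polynomials of degrees less than $a$ and $b$ minimize the asymptotic rank of multiplication up to a factor $O(\log^2n)$ (Theorem~\ref{thm:skew} and Proposition~\ref{prop:low}).

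For rational matrices this yields the lower bound
\begin{equation}\label{eq:intro}
\Omega\bigl(N^{\omega-1}p^{2-\omega}/\log^2p\bigr)
\end{equation}
for any two rationally parametrized families of dimension at least $N\ge n$ and degree less than $n/2$, and for any two graded subspaces of dimension at least $N\ge n$ (Theorem~\ref{thm:matrix}). For such classes, essentially quadratic time is impossible beyond dimension $p^{\omega/(\omega-1)}$, and this threshold is reached for infinitely many $p$ (Corollary~\ref{cor:threshold}). If $\omega=9/4$, then \eqref{eq:intro} reads $\Omega(N^{5/4}p^{-1/4}/\log^2p)$ and the threshold is $p^{9/5}$.

The proof enlarges the two subspaces at a controlled cost until they contain a general matrix product. One enlargement fills up the coefficients. A Fourier transform then exchanges the roles of coefficients and exponents, and a second enlargement fills up the support. Costs are measured by Strassen's spectral points \cite{Str88}, and two steps use his degeneration with square weights \cite{Str87}. One of these steps is the untwisting lemma of OpenAI \cite{OAIa}, as formulated by Li \cite{Li}. The exchange of coefficients and exponents is analogous to the reflection of the Weyl algebra used in \cite{BBH}.

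\section{preliminaries}
\subsection{skew polynomials}
Let $L/F$ be a cyclic field extension of degree $n\ge2$, with Galois group generated by $\sigma$. The ring $L[x;\sigma]$ consists of polynomials over $L$, multiplied by the rule $xc=\sigma(c)x$. We write $L[x;\sigma]_{<d}$ for those of degree less than $d$. An $F$-subspace is \emph{graded} if it has the form $\bigoplus_iU_ix^i$ with $F$-subspaces $U_i\subseteq L$.

Substituting $\sigma$ for $x$ gives a surjective homomorphism
\[
\varphi:L[x;\sigma]\to\End_F(L)\cong F^{n\times n}
\]
with kernel $(x^n-1)$ \cite[Lemma~1.4]{CL17}. In the \emph{cyclotomic case}, $F=\Q$, $L=\Q(\beta)$ for a primitive $p$-th root of unity $\beta$ with $p$ an odd prime, and matrices refer to the normal basis $\{\sigma^j(\beta)\}$. We put $\cL_i=\varphi(Lx^i)$. Our matrices act on columns, so they are the transposes of those in \cite{HYG}. This affects none of the bounds.

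\subsection{spectral points}
Let $\K$ be an algebraic closure of $L$. For finite-dimensional subspaces $U,V$ of an algebra, $\mu(U,V)$ denotes the multiplication map $U\times V\to\spn(UV)$. The product of an $a\times b$ matrix and a $b\times c$ matrix is denoted by $\langle a,b,c\rangle$.

A bilinear map $\nu$ \emph{restricts} to $\nu'$ if $\nu'(f,g)=C\nu(Af,Bg)$ for linear maps $A,B,C$. It \emph{degenerates} to $\nu'$ if $C\nu(Af,Bg)=\nu'(f,g)+O(\varepsilon)$, where the entries of $A,B,C$ are now Laurent polynomials in $\varepsilon$. The \emph{asymptotic rank} is $\AR(\nu)=\lim_j\mathrm R(\nu^{\otimes j})^{1/j}$, where $\mathrm R$ is tensor rank over $\K$. If $\nu$ is defined over $F$, then $\AR(\nu)$ is at most its rank over $F$.

A \emph{spectral point} $\lambda$ assigns a nonnegative real number to every bilinear map over $\K$. It is additive under direct sums, multiplicative under tensor products, does not increase under degeneration, and satisfies $\lambda(\langle1,1,1\rangle)=1$. We abbreviate $\lambda(\mu(U,V))$ to $\lambda(U,V)$, extending scalars to $\K$ if necessary.

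\begin{theorem}[Strassen \cite{Str88}]\label{thm:strassen}
For every $\nu$ we have $\AR(\nu)=\max_\lambda\lambda(\nu)$. For every $\lambda$ there are $\theta_1,\theta_2,\theta_3\in[0,1]$ with $\lambda(\langle a,b,c\rangle)=a^{\theta_1}b^{\theta_2}c^{\theta_3}$. The maximum of $\Theta\coloneqq\theta_1+\theta_2+\theta_3$ over all $\lambda$ is $\omega$.
\end{theorem}

The exponent $\omega$ is the same over $F$ and $\K$ \cite[Corollary~15.18]{BCS}. Since $\langle m,m,1\rangle$ restricts to $m$ independent scalar products, $\theta_1+\theta_2\ge1$. For real $a,b>0$ we define
\[
\Phi(a,b)\coloneqq\max_\lambda\;a^{\theta_1+\theta_2-1}\,b^{\theta_3}.
\]
Both exponents lie in $[0,1]$. Hence $\Phi$ is nondecreasing in each argument, and $\Phi(a/r,b/r)\ge\Phi(a,b)/r^2$ for $r\ge1$. By Theorem~\ref{thm:strassen},
\begin{equation}\label{eq:Phi}
\Phi(a,a)=a^{\omega-1}\quad(a\ge1),\qquad \Phi(a,b)=\AR(\langle a,a,b\rangle)/a\quad(a,b\in\Z_{>0}).
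\end{equation}

\subsection{families and algorithms}
A \emph{family} of matrices is the image of a rational map $\Q^M\dashrightarrow\Q^{n\times n}$ with rational coefficients. Its \emph{dimension} is the generic rank of the Jacobian of this map. Linear subspaces are families, with their usual dimension.

An \emph{algorithm} for two families is a finite set of straight-line programs over $\Q$, with operations $+,-,\times,/$, that has the following property. For every $A$ in the first family and $B$ in the second, at least one of the programs, run on the entries of $A$ and $B$, avoids division by zero and returns $AB$. The \emph{cost} is the largest number of nonscalar multiplications and divisions in one of the programs. Linear operations are free.

A procedure that branches on equality or sign tests, tosses coins, and runs for a bounded number of steps has finitely many computation paths. It is therefore an algorithm in this sense as soon as it succeeds with positive probability on every input. This covers both the deterministic and the Monte Carlo algorithms of \cite{HYG}.

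\section{enlarging subspaces of skew polynomials}
In this section all spaces are over $\K$, and $\lambda$ is a fixed spectral point.

\subsection{adjoining powers of a unit}
Let $\gamma$ be a unit of an associative algebra. For a subspace $U$ we write
\[
U^{[m]}\coloneqq U+U\gamma+\dots+U\gamma^{m-1}.
\]
The obvious way to multiply $U^{[m]}$ by $V^{[m]}$ uses $m^2$ products. The next lemma gives a better bound when $\gamma$ normalizes both spaces.

\begin{lemma}\label{lem:unit}
Let $U,V$ be finite-dimensional, with $\gamma U\gamma^{-1}=U$ and $\gamma V\gamma^{-1}=V$. Then
\[
\lambda(U^{[m]},V^{[m]})\le24\,m^{\Theta-1}\lambda(U,V).
\]
\end{lemma}

\begin{proof}
Put $\tau(f)=\gamma f\gamma^{-1}$. Define a bilinear map $\nu$ on $U^m\times V^m$ by
\[
\nu(f,g)_e=\sum_{i+j=e}f_i\,\tau^i(g_j),\qquad 0\le e\le2m-2,
\]
where $0\le i,j<m$. Since $(\sum_if_i\gamma^i)(\sum_jg_j\gamma^j)=\sum_e\nu(f,g)_e\gamma^e$, the map $\nu$ restricts to $\mu(U^{[m]},V^{[m]})$. We show that $\mu(U,V)\otimes\langle2m,3m,4m\rangle$ degenerates to a direct sum of $m$ copies of $\nu$. This gives $m\lambda(\nu)\le24m^\Theta\lambda(U,V)$, as required.

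Choose $z\in\K^\times$ such that $1,z,\dots,z^{2m-1}$ are distinct. Given $f^{(r)}\in U^m$ and $g^{(s)}\in V^m$ for $0\le r,s<m$, form a $2m\times3m$ matrix $P$ over $U$ and a $3m\times4m$ matrix $Q$ over $V$ by
\[
P_{u,u+i}=\sum_rz^{ru}\tau^u(f^{(r)}_i),\qquad Q_{v,v+j}=\sum_sz^{sv}\tau^v(g^{(s)}_j).
\]
Here $0\le u<2m$, $0\le v<3m$, $0\le i,j<m$, and all other entries are zero. Let $D$ be the invertible map on $U^m$ given by $(Df)_i=z^if_i$. Multiplying out, we find
\[
\tau^{-u}\bigl((PQ)_{u,u+e}\bigr)=\sum_{k=0}^{2m-2}z^{ku}h^{(k)}_e,\qquad\text{where}\quad h^{(k)}=\sum_{r+s=k}\nu(D^sf^{(r)},g^{(s)}).
\]
Interpolation at the points $z^u$ recovers every $h^{(k)}$ linearly from $PQ$.

Now multiply $f^{(r)}$ by $\varepsilon^{2r^2}$, $g^{(s)}$ by $\varepsilon^{2s^2}$, and $h^{(k)}$ by $\varepsilon^{-k^2}$. The term indexed by $(r,s)$ acquires the factor $\varepsilon^{(r-s)^2}$. At $\varepsilon=0$ the remaining outputs are $h^{(2s)}=\nu(D^sf^{(s)},g^{(s)})$ for $0\le s<m$. These are $m$ independent copies of $\nu$.
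\end{proof}

\subsection{products with a shared factor}
The following is a form of the untwisting lemma \cite[Proposition~3.1]{OAIa}, \cite[Theorem~2.1]{Li}. We reproduce its short proof.

\begin{lemma}\label{lem:shared}
Let $\nu$ be a bilinear map on $A_0\times B_0$, and let $\phi_0,\dots,\phi_{J-1}:A\to A_0$ be surjective linear maps. Define $\nu'$ on $A\times B_0^J$ by $\nu'(f,(g_j)_j)=(\nu(\phi_jf,g_j))_j$. Then $\lambda(\nu')\ge\frac12J^{\theta_3}\lambda(\nu)$. If the second factor is shared instead of the first, the same holds with $\theta_1$ in place of $\theta_3$.
\end{lemma}

\begin{proof}
Take $f^{(r)}\in A$ and $g_{j,s}\in B_0$ for $0\le r,j,s<J$. Apply $\nu'$ to $\sum_rz^rf^{(r)}$ and $(\sum_sz^sg_{j,s})_j$ for $2J-1$ distinct values of $z$. Interpolation gives all the sums
\[
h_{j,k}=\sum_{r+s=k}\nu(\phi_jf^{(r)},g_{j,s}).
\]
Multiply $f^{(r)}$ by $\varepsilon^{r^2}$, $g_{j,s}$ by $\varepsilon^{j^2+2js}$, and $h_{j,k}$ by $\varepsilon^{-2jk}$. Each term acquires the factor $\varepsilon^{(r-j)^2}$, so at $\varepsilon=0$ we obtain $h_{j,j+s}=\nu(\phi_jf^{(j)},g_{j,s})$. As the $\phi_j$ are surjective, this restricts to a direct sum of $J$ copies of $\nu\otimes\langle1,1,J\rangle$. Thus $(2J-1)\lambda(\nu')\ge J^{1+\theta_3}\lambda(\nu)$. With the factors exchanged, the same argument produces $\langle J,1,1\rangle$.
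\end{proof}

\subsection{filling up the coefficients}
Let $\cR$ be the algebra of all functions $\Z\to\K$, with the shift $\sigma(w)(u)=w(u+1)$. In $\cR[x;\sigma]$, the product of $f=\sum f_ix^i$ and $g=\sum g_kx^k$ has coefficients
\begin{equation}\label{eq:product}
(fg)_e(u)=\sum_{i+k=e}f_i(u)\,g_k(u+i).
\end{equation}
Let $\cR_\ell\subseteq\cR$ be the subalgebra of $\ell$-periodic functions, and put $\cR_\ell^I=\bigoplus_{i\in I}\cR_\ell x^i$. Intervals below are intervals of integers.

\begin{defn}
A subspace $W\subseteq\cR$ is \emph{$d$-regular} if restriction to any interval of length $d$ is an isomorphism $W\to\K^d$.
\end{defn}

For $q\in\K^\times$, let $\gamma_q\in\cR$ be the function $u\mapsto q^u$. The next proof isolates a leading term in the manner of Gabizon and Raz \cite{GR}.

\begin{lemma}\label{lem:fill}
Let $W$ be $d$-regular and let $\Delta$ be an interval of length $md$. For all but finitely many $q$, every function on $\Delta$ is the restriction of an element of $W+\gamma_qW+\dots+\gamma_q^{m-1}W$.
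\end{lemma}

\begin{proof}
Let $w_1,\dots,w_d$ be a basis of $W$. Consider the square matrix with rows $(t,j)$, $0\le t<m$, $1\le j\le d$, columns $u\in\Delta$, and entries $q^{tu}w_j(u)$. Laplace expansion along the $m$ blocks of rows expresses its determinant as
\[
\sum_{(B_0,\dots,B_{m-1})}\pm\,q^{\sum_tt\sum_{u\in B_t}u}\prod_{t=0}^{m-1}\det\bigl(w_j(u)\bigr)_{j,\,u\in B_t},
\]
summed over ordered partitions of $\Delta$ into sets of size $d$. If $t<t'$ and some element of $B_t$ exceeds an element of $B_{t'}$, exchanging the two increases the exponent of $q$. The exponent is therefore maximal for exactly one partition, the one into consecutive intervals in increasing order. Its coefficient is nonzero by regularity. Hence the determinant is a nonzero Laurent polynomial in $q$.
\end{proof}

\begin{proposition}\label{prop:fill}
Let $I,K\subseteq[0,\ell)$ be nonempty and $1\le d,d'\le\ell$. Let $U=\bigoplus_{i\in I}U_ix^i$ and $V=\bigoplus_{k\in K}V_kx^k$, where every $U_i$ is $d$-regular and every $V_k$ is $d'$-regular. Then
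\[
\lambda(U,V)\ge\frac1{576}\Bigl(\frac d\ell\Bigr)^{\theta_1+\theta_2-1}\Bigl(\frac{d'}\ell\Bigr)^{\theta_3}\lambda(\cR_\ell^I,\cR_\ell^K).
\]
\end{proposition}

\begin{proof}
Put $d_-=\min(d,d')$, $d_+=\max(d,d')$, $m=\lceil2\ell/d_-\rceil$ and $J=\lfloor md_+/(2\ell)\rfloor\ge1$. Then
\begin{equation}\label{eq:mJ}
2\ell/d_-\le m\le3\ell/d_-,\qquad m/J\le4\ell/d_+.
\end{equation}
Choose $q$ so that Lemma~\ref{lem:fill} holds for all $U_i$ and $V_k$, on the intervals starting at $2\ell j$ for $0\le j<J$. Let $\gamma=\gamma_q$. Since $\gamma(wx^i)\gamma^{-1}=q^{-i}wx^i$, Lemma~\ref{lem:unit} applies to $U$ and $V$. Moreover,
\[
U^{[m]}=\bigoplus_{i\in I}\Bigl(\sum_{t<m}\gamma^tU_i\Bigr)x^i,
\]
and similarly for $V^{[m]}$.

Let $\nu$ be the bilinear map that takes functions $f_i$ ($i\in I$) and $g_k$ ($k\in K$) on $[0,2\ell)$ and returns the right side of \eqref{eq:product} for all $e$ and all $u\in[0,\ell)$. It is well defined because $i<\ell$. Using periodic inputs, we see that $\nu$ restricts to $\mu(\cR_\ell^I,\cR_\ell^K)$.

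For $0\le j<J$, let $\phi_j$ restrict all coefficients of a polynomial to the window $[2\ell j,2\ell j+2\ell)$ and translate that window to $[0,2\ell)$. By \eqref{eq:product}, each entry of $\nu(\phi_jf,\phi_jg)$ is a value of a coefficient of $fg$.

Suppose that $d\le d'$. Since $md\ge2\ell$, each $\phi_j$ maps $U^{[m]}$ onto the first input space of $\nu$. Since $md'\ge2\ell J$, the values $\phi_0g,\dots,\phi_{J-1}g$ can be prescribed independently by $g\in V^{[m]}$. Hence $\mu(U^{[m]},V^{[m]})$ restricts to the map $\nu'$ of Lemma~\ref{lem:shared}. That lemma, Lemma~\ref{lem:unit} and \eqref{eq:mJ} give
\[
\lambda(\nu)\le48\,m^{\theta_1+\theta_2-1}\Bigl(\frac mJ\Bigr)^{\theta_3}\lambda(U,V)
\le576\Bigl(\frac\ell d\Bigr)^{\theta_1+\theta_2-1}\Bigl(\frac\ell{d'}\Bigr)^{\theta_3}\lambda(U,V).
\]

If $d>d'$, then the first factor can be prescribed independently on the windows and the second is shared. The same argument gives
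\[
\lambda(\nu)\le576\Bigl(\frac\ell d\Bigr)^{\theta_1}\Bigl(\frac\ell{d'}\Bigr)^{\theta_2+\theta_3-1}\lambda(U,V).
\]
This implies the claim, because $\theta_2\le1$ and $d>d'$ give $(\ell/d')^{\theta_2-1}\le(\ell/d)^{\theta_2-1}$.
\end{proof}

\subsection{filling up the support}
After a Fourier transform, an arbitrary support becomes a regular space of coefficients. We can therefore apply Proposition~\ref{prop:fill} a second time.

\begin{proposition}\label{prop:regular}
In the setting of Proposition~\ref{prop:fill}, assume that $\ell\ne0$ in $\K$. Then, with $c_0=576^{-2}4^{-3}$,
\[
\lambda(U,V)\ge c_0\,\ell\Bigl(\frac{\dim U}\ell\Bigr)^{\theta_1+\theta_2-1}\Bigl(\frac{\dim V}\ell\Bigr)^{\theta_3}.
\]
\end{proposition}

\begin{proof}
Let $\zeta$ be a primitive $\ell$-th root of unity and put $\chi=\gamma_\zeta$. The algebra $\cR_\ell[x;\sigma]/(x^\ell-1)$ has the basis $\chi^jx^i$, $0\le i,j<\ell$, and the defining relations
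\[
\chi^\ell=x^\ell=1,\qquad x\chi=\zeta\chi x.
\]
The substitution $\chi\mapsto x$, $x\mapsto\chi^{-1}$ respects these relations and is surjective, so it is an automorphism. It maps $\cR_\ell^I$ onto
\[
\bigoplus_{j=0}^{\ell-1}W_Ix^j,\qquad W_I\coloneqq\spn\{\chi^{-i}:i\in I\},
\]
and likewise for $K$. By the Vandermonde determinant, $W_I$ is $|I|$-regular and $W_K$ is $|K|$-regular.

Let $G=[0,\lceil\ell/2\rceil)$. A product of two polynomials supported in $G$ has degree less than $\ell$, so reduction modulo $x^\ell-1$ does not change it. Thus $\mu(\cR_\ell^I,\cR_\ell^K)$ restricts to the multiplication of $\bigoplus_{j\in G}W_Ix^j$ by $\bigoplus_{j\in G}W_Kx^j$ in $\cR[x;\sigma]$. By Proposition~\ref{prop:fill},
\begin{equation}\label{eq:second}
\lambda(\cR_\ell^I,\cR_\ell^K)\ge\frac1{576}\Bigl(\frac{|I|}\ell\Bigr)^{\theta_1+\theta_2-1}\Bigl(\frac{|K|}\ell\Bigr)^{\theta_3}\lambda(\cR_\ell^G,\cR_\ell^G).
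\end{equation}

The last space contains a general matrix product. Put $h=\lceil\ell/4\rceil$, and let $u,v,w$ range over the intervals of length $h$ starting at $0$, $h-1$ and $2h-2$, respectively. Then $v-u$ and $w-v$ lie in $[0,2h-2]\subseteq G$. Given $h\times h$ matrices $(P_{uv})$ and $(Q_{vw})$, set $f_{v-u}(u)=P_{uv}$ and $g_{w-v}(v)=Q_{vw}$, extend periodically, and set all other values to zero. By \eqref{eq:product}, $(fg)_{w-u}(u)=(PQ)_{uw}$. Hence $\lambda(\cR_\ell^G,\cR_\ell^G)\ge(\ell/4)^\Theta\ge4^{-3}\ell^\Theta$.

Combine this with \eqref{eq:second} and Proposition~\ref{prop:fill}. Since $\dim U=d|I|$ and $\dim V=d'|K|$, the result follows.
\end{proof}

\section{lower bounds for structured multiplication}
\subsection{subspaces of skew polynomials}
We return to the extension $L/F$. Send $c\in L$ to the function $u\mapsto\sigma^u(c)$. By Galois theory this induces an isomorphism $L\otimes_F\K\cong\cR_n$, under which $\sigma$ becomes the shift. Thus $L[x;\sigma]\otimes_F\K$ is a subalgebra of $\cR[x;\sigma]$. The following classical fact about Moore matrices is where we use that our subspaces are defined over $F$.

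\begin{lemma}\label{lem:moore}
If $W\subseteq L$ is an $F$-subspace of dimension $d\ge1$, then $W\otimes_F\K$ is $d$-regular.
\end{lemma}

\begin{proof}
Let $\mathbf w\in L^d$ list a basis of $W$, and let $E_i$ be the $L$-span of $\mathbf w,\sigma\mathbf w,\dots,\sigma^{i-1}\mathbf w$. If $E_{i+1}=E_i$, then $E_i$ is $\sigma$-stable, so its reduced echelon basis has entries in $F$. If $E_i$ were also a proper subspace, the entries of $\mathbf w$ would satisfy a nontrivial $F$-linear relation. Hence the $E_i$ grow strictly until they reach $L^d$, and $\det(\sigma^iw_j)_{0\le i<d,\,1\le j\le d}\ne0$. Applying powers of $\sigma$ to this determinant treats every other interval.
\end{proof}

For a subspace $U\subseteq L[x;\sigma]_{<n}$, let $U_i$ be the space of coefficients of $x^i$ in the elements of $U$ of degree at most $i$. The graded space $\overline U=\bigoplus_iU_ix^i$ has the same dimension as $U$.

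\begin{lemma}\label{lem:leading}
The map $\mu(U,V)$ degenerates to $\mu(\overline U,\overline V)$.
\end{lemma}

\begin{proof}
Choose bases of $U$ and $V$ whose leading terms form bases of $\overline U$ and $\overline V$. Let $\delta$ multiply the coefficient of $x^e$ by $\varepsilon^{-e}$. If basis elements $f,g$ have degrees $i,k$ and leading terms $\bar f,\bar g$, then $\delta\bigl((\varepsilon^if)(\varepsilon^kg)\bigr)=\bar f\bar g+O(\varepsilon)$.
\end{proof}

\begin{theorem}\label{thm:skew}
There is an absolute constant $c>0$ with the following property. Let $L/F$ be cyclic of degree $n\ge2$, and let $U,V\subseteq L[x;\sigma]_{<n}$ be nonzero $F$-subspaces. Write their dimensions, in either order, as $na$ and $nb$ with $a,b$ real. Then
\[
\AR(\mu(U,V))\ge\frac{c\,n\,\Phi(a,b)}{\log^2n}.
\]
If $U$ and $V$ are direct sums of spaces $Lx^i$, the factor $\log^2n$ can be omitted.
\end{theorem}

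\begin{proof}
The map $yx^i\mapsto\sigma^{-i}(y)x^i$, for $y\in L$, is an anti-isomorphism from $L[x;\sigma]$ to $L[x;\sigma^{-1}]$ that preserves the grading. We may therefore assume that $\dim U=na$ and $\dim V=nb$. By Lemma~\ref{lem:leading}, we may assume that $U$ and $V$ are graded.

Sort the dimensions of the coefficient spaces $U_i$ as $d_1\ge\dots\ge d_n$, and put $H=1+\frac12+\dots+\frac1n$. Some $j$ satisfies $jd_j\ge na/H$, since otherwise $\sum_jd_j<na$. Keep the $j$ largest coefficient spaces and shrink each of them to an $F$-subspace of dimension $d_j$. This gives a graded subspace $U'\subseteq U$ of dimension at least $na/H$ whose nonzero coefficient spaces have equal dimension. Construct $V'\subseteq V$ in the same way.

Choose $\ell\in\{n,n+1\}$ with $\ell\ne0$ in $\K$. By Lemma~\ref{lem:moore}, Proposition~\ref{prop:regular} applies to $U'$ and $V'$. Maximizing over $\lambda$ gives
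\[
\AR(\mu(U,V))\ge c_0\,\ell\,\Phi\Bigl(\frac{na}{\ell H},\frac{nb}{\ell H}\Bigr)\ge\frac{c_0\,n}{4H^2}\,\Phi(a,b).
\]
Finally, $H=O(\log n)$. If $U$ and $V$ are direct sums of spaces $Lx^i$, we take $U'=U$ and $V'=V$, and $H$ does not appear.
\end{proof}

\subsection{families of matrices}
From now on we work in the cyclotomic case, unless stated otherwise. Nonlinear families reduce to their tangent spaces by Strassen's method of eliminating divisions \cite{Str73}.

\begin{lemma}\label{lem:tangent}
Suppose that the families parametrized by $\mathbf f(\xi)$ and $\mathbf g(\eta)$ have an algorithm of cost $C$. Then there is a rational point $(\xi_0,\eta_0)$ at which both Jacobians have their generic rank and their images $U,V$ satisfy $\AR(\mu(U,V))\le2C$.
\end{lemma}

\begin{proof}
The rational points at which both maps are defined and both Jacobians have generic rank are Zariski dense. There are finitely many programs, so one of them is correct on a Zariski dense subset of these points. Its outputs then agree with $\mathbf f(\xi)\mathbf g(\eta)$ as rational functions. Fix a point $(\xi_0,\eta_0)$ of this subset. Every intermediate result of the program is regular there.

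Expand each result at $(\xi_0+\xi,\eta_0+\eta)$, discarding terms of degree at least two in $\xi$ or at least two in $\eta$. It takes the form
\[
\kappa+l(\xi)+l'(\eta)+B(\xi,\eta),
\]
with $\kappa$ constant, $l,l'$ linear and $B$ bilinear. Inputs and constants have $B=0$. The bilinear part of a product of two results is
\[
\kappa_1B_2+\kappa_2B_1+l_1(\xi)l'_2(\eta)+l_2(\xi)l'_1(\eta).
\]
For a quotient $r=r_1/r_2$, apply this formula to $rr_2=r_1$ and solve for the bilinear part of $r$, which is possible because $\kappa_2\ne0$. In both cases at most two new forms of rank one enter. So all bilinear parts lie in the span of at most $2C$ forms of rank one.

The bilinear part of the output is $d\mathbf f_{\xi_0}(\xi)\,d\mathbf g_{\eta_0}(\eta)$. Therefore $\mu(U,V)$ has rank at most $2C$.
\end{proof}

Put $\mathcal H=\cL_0\oplus\dots\oplus\cL_{n/2-1}$. This space has half the dimension of $\Q^{n\times n}$.

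\begin{theorem}\label{thm:matrix}
Let $p$ be an odd prime and $n=p-1$. Consider two families of matrices in $\Q^{n\times n}$ whose dimensions are, in either order, at least $na>0$ and $nb>0$. Assume one of the following:
\begin{enumerate}[(i)]
\item both families are contained in $\mathcal H$;
\item both are images under $\varphi$ of graded subspaces of $L[x;\sigma]_{<n}$.
\end{enumerate}
Then every algorithm for the two families has cost $\Omega(n\,\Phi(a,b)/\log^2n)$, with an absolute implied constant. In particular, if both dimensions are at least $N\ge n$, the cost is
\[
\Omega\bigl(N^{\omega-1}p^{2-\omega}/\log^2p\bigr).
\]
If both families are direct sums of spaces $\cL_i$, the logarithmic factor can be omitted.
\end{theorem}

\begin{proof}
In case (i), the tangent spaces in Lemma~\ref{lem:tangent} lie in $\mathcal H$. They are therefore $\varphi(U)$ and $\varphi(V)$ for subspaces $U,V\subseteq L[x;\sigma]_{<n/2}$. The map $\varphi$ is injective on $L[x;\sigma]_{<n}$, which contains $UV$. Hence $\mu(\varphi(U),\varphi(V))$ is isomorphic to $\mu(U,V)$, and Theorem~\ref{thm:skew} applies.

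In case (ii), the tangent spaces are the families $\varphi(U),\varphi(V)$ themselves. Write
\[
U=U'\oplus x^{n/2}U'',\qquad V=V'\oplus V''x^{n/2},
\]
with $U',U'',V',V''$ graded subspaces of $L[x;\sigma]_{<n/2}$. Keep the larger of $U',U''$ and the larger of $V',V''$. As $\varphi(x^{n/2})$ is invertible, the original product restricts to the product of these two spaces. Theorem~\ref{thm:skew} applies again, and halving the dimensions changes $\Phi$ by a factor of at most $4$. The property of being a direct sum of spaces $Lx^i$ is preserved in this step.

The bound in terms of $N$ follows from \eqref{eq:Phi} with $a=b=N/n$.
\end{proof}

The proof of Lemma~\ref{lem:tangent} only uses that each input depends on $\xi$ alone or on $\eta$ alone. So the bound still holds if each factor may be preprocessed separately, by arbitrary rational functions, at no cost.

Case (ii) contains the spans of arbitrary subsets of the basis $\{X^iY^j\}$ of \cite[Lemma~3.7]{HYG}, where $X=\varphi(x)$ and $Y=\varphi(\beta)$. It also contains the setting of \cite[Theorem~3.11]{HYG}.

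\begin{corollary}\label{cor:sparse}
For all $I,K\subseteq\{0,\dots,p-2\}$ with $|I|,|K|\ge k\ge1$, every algorithm multiplying $\bigoplus_{i\in I}\cL_i$ by $\bigoplus_{i\in K}\cL_i$ has cost $\Omega(pk^{\omega-1})$.
\end{corollary}

In particular, when $T=|I+K|$ is $O(k)$, the bound $T^{\omega-2}p^2$ can be lowered by a factor of at most $O(p/T)$, whatever the supports are.

\section{sharpness of the bounds}
\subsection{polynomials of low degree}
The banded matrix argument of \cite{CY24} shows that Theorem~\ref{thm:skew} is tight up to the logarithmic factor, for every cyclic extension.

\begin{proposition}\label{prop:low}
For every cyclic extension of degree $n$ and all integers $1\le a\le b\le n$,
\[
\AR\bigl(\mu(L[x;\sigma]_{<a},L[x;\sigma]_{<b})\bigr)\le12\,n\,\Phi(a,b).
\]
\end{proposition}

\begin{proof}
Extend scalars to $\K$ and cut $[0,n)$ into at most $2n/a$ intervals of length at most $a$. For $u$ in one interval, \eqref{eq:product} is a restriction of $\langle a,2a,3b\rangle$, with row index $u$, middle index $u+i$ and column index $u+e$. The asymptotic rank is thus at most $(2n/a)\cdot6\,\AR(\langle a,a,b\rangle)$. Now use \eqref{eq:Phi}.
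\end{proof}

\subsection{coefficients in a subfield}
The next family attains the exponent of Theorem~\ref{thm:matrix} by a program over $\Q$. Its generic member has $n/2$ terms, so it is far from skew-sparse. The program is the evaluation and interpolation method of Caruso and Le Borgne \cite{CL17}, applied to a subfield.

\begin{proposition}\label{prop:subfield}
Let $k$ divide $n=p-1$, and let $E\subseteq L$ be the subfield of degree $k$. The space $\varphi(E[x;\sigma]_{<n/2})\subseteq\mathcal H$ has dimension $nk/2$. For every fixed $\epsilon>0$, two of its elements can be multiplied by a straight-line program with $O(nk^{\omega-1+\epsilon})$ nonscalar multiplications and $\widetilde O(n^2)+O(nk^{\omega-1+\epsilon})$ operations in total.
\end{proposition}

\begin{proof}
Conversion between matrices and skew polynomials is linear and takes $\widetilde O(n^2)$ operations \cite[Propositions~3.4 and~3.5]{HYG}. The periods $\eta_j=\sum_{i\equiv j\ (\mathrm{mod}\ k)}\sigma^i(\beta)$, with $0\le i<n$, form a normal basis of $E$. Coordinates in this basis can be read off from the coordinates in $L$.

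Both factors and their product lie in $E[x;\sigma]_{<n}$. An element of this space has the form $f=\sum_{i<k}c_i(x^k)x^i$, with polynomials $c_i$ over $E$ of degree less than $n/k$. For $1\le j\le n/k$, the substitution $x\mapsto j\sigma$ is a homomorphism to $\End_\Q(E)\cong\Q^{k\times k}$. It sends $f$ to $\sum_{i<k}j^ic_i(j^k)\sigma^i$, and this operator determines the values $c_i(j^k)$. So we evaluate the $c_i$ at the distinct points $j^k$, multiply $n/k$ pairs of $k\times k$ matrices, and interpolate. Evaluation and interpolation take $\widetilde O(nk)$ operations.

It remains to convert between an operator $\sum_{i<k}y_i\sigma^i$ and its matrix. The operator sends $\eta_j$ to $\sum_iy_i\eta_{i+j}$. Up to the order of the coordinates, the conversion and its inverse are thus multiplications by fixed circulant matrices over $E$. In a power basis of $E$, each takes $\widetilde O(k^2)$ rational operations. Changing the basis for $k$ elements of $E$ is one product with a fixed $k\times k$ matrix. Each of the $O(n/k)$ conversions therefore takes $O(k^{\omega+\epsilon})$ operations.
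\end{proof}

\begin{corollary}\label{cor:threshold}
Consider families satisfying (i) or (ii) of Theorem~\ref{thm:matrix}. For fixed $\epsilon>0$, two such families of dimension at least $p^{\omega/(\omega-1)+\epsilon}$ require $\Omega(p^{2+\epsilon}/\log^2p)$ operations. Conversely, for infinitely many $p$ there is a subspace of $\mathcal H$ of dimension $p^{\omega/(\omega-1)-o(1)}$ whose elements can be multiplied in $p^{2+o(1)}$ operations in total.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:matrix} and $\omega\ge2$. For the second, apply Proposition~\ref{prop:subfield} with $k=p^{1/(\omega-1)+o(1)}$. Such divisors of $p-1$ exist for infinitely many $p$. Indeed, for each $0\le\rho<1/2$, the Bombieri--Vinogradov theorem gives infinitely many primes for which $p-1$ has a divisor of size $p^{\rho+o(1)}$. Take $\rho=1-1/(\omega-1)$, which is less than $1/2$ because $\omega<3$, and let $k$ be the complementary divisor.
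\end{proof}

\subsection{necessity of the hypotheses}
The degree bound in Theorem~\ref{thm:matrix}(i) cannot be raised even by one. For $1\le k\le n/2$, put
\[
U=L[x;\sigma]_{<k}\cdot(x^{n/2}-1),\qquad V=(x^{n/2}+1)\cdot L[x;\sigma]_{<k}.
\]
Both spaces have dimension $nk$ and consist of polynomials of degree less than $n/2+k$, yet $\varphi(U)\varphi(V)=0$. For $k=1$ they lie in degree at most $n/2$.

It also matters that the families are defined over $\Q$. Inside $\mathcal H\otimes\K$, let $U$ be given by $f_i(u)=0$ whenever $(u+i)\bmod n\ge n/2$. Let $V$ be given by $g_k(v)=0$ whenever $v\bmod n<n/2$. Both spaces have dimension $n^2/4$, and their product is zero by \eqref{eq:product}. Lemma~\ref{lem:moore} rules out such examples over the ground field.

\section{Conclusion}
For rational families of skew polynomials of degree less than $(p-1)/2$, and for graded subspaces of any degree below $p-1$, the dimension alone forces a lower bound on the cost of matrix multiplication. Up to logarithmic factors it equals the bound previously known for polynomials of low degree. No other choice of structure in this range gives essentially quadratic time for a class of dimension substantially larger than $p^{\omega/(\omega-1)}$.

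The bound is sharp as a function of the dimensions: in asymptotic rank by Proposition~\ref{prop:low}, and for programs over $\Q$ at the dimensions of Proposition~\ref{prop:subfield}. We do not claim that it is sharp for every individual family. Supports with a large sumset, for example, can be harder. We also do not know whether the factor $\log^2n$ in Theorem~\ref{thm:skew} can be removed.

\end{document}
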